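\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Phase Transition in the Age of Information Routing Game over Parallel Queues with Packet Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Poisson sources that split their updates over parallel $M/M/1/(N+1)^*$ queues with packet losses, each source minimizing its own exact average Age of Information (AoI). The corresponding game for packet delay has a unique Nash equilibrium. We show that the AoI game has a phase transition instead. Consider a fixed number of queues with arbitrary speeds, a common buffer size and a common ratio of loss rate to service rate, smaller than one. Let the number of sources be finite but large, with comparable rates and proportionally scaled capacities. Above an explicit critical load, the equilibrium is unique, and damped best response with a small step converges to it geometrically from every initial routing. Below this load, sources with equal rates have exponentially many equilibria, and the symmetric (mean field) equilibrium is unstable. If the rates instead fill an interval, there are exponentially many attracting equilibria in which no source splits its traffic. The critical load is the point where the numbers of delivered and undelivered packets of a queue are asymptotically uncorrelated. For identical queues without buffer, we prove uniqueness at and above the critical load for every number of sources and all rates, and we show that this threshold is exact. Finally, we prove the convergence of the finite-source algorithm of Doncel and Assaad, which they left open. That algorithm optimizes a bound on the AoI, and the resulting game has no transition.
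\end{abstract}

\section{Introduction}

The Age of Information (AoI) of a source is the time elapsed since the generation of its freshest update available at a monitor \cite{KYG12}. When several paths lead to the monitor, each source must decide how to share its updates among them, and this decision affects the AoI of the others. In a network without a coordinator, one needs to know whether these decisions have a predictable outcome, and whether the sources can reach it by adjusting their routing separately.

Much of the work on parallel servers evaluates the AoI under a given policy. Path diversity was analyzed in \cite{Kam16,Y18}. The authors in \cite{JZW21} treat independent preemptive servers, with several sources in the homogeneous case and one source in the heterogeneous case. In \cite{BPV21}, the AoI tail of a single randomly routed source is written as a product over the queues, an observation that we also use. The AoI distribution in a shared pool of servers is obtained in \cite{AU26} from an absorbing Markov chain. Games in which sources compete for one server or channel appear in \cite{YK19,SV20}.

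The closest work is that of Doncel and Assaad \cite{DA20}, who introduced the network studied here and its routing game. Since the exact AoI was not tractable by their method, their sources minimize a closed-form bound. In the mean field limit of identical sources, they show that the fixed point is unique and give a convergent algorithm. For finitely many sources they observe convergence numerically and leave the proof open. This picture agrees with the theory for packet delay. Atomic splittable routing on parallel links has a unique equilibrium \cite{ORS93}, and examples with several equilibria need more complex topologies \cite{BFHH15}. Recent convergence results for delay-type costs, which include the cases of two users and of two links, are in \cite{CBR26}. In loss networks, uniqueness can fail on parallel links when connections require different bandwidths \cite{AEA02}. The AoI is not a sum of link costs, so these results do not apply to it.

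In this paper, the cost of a source is its exact average AoI. Two effects then compete. A source relieves the congestion that it causes by spreading its updates. On the other hand, an update displaced by its own source is replaced by a fresher one, whereas an update displaced by another source is simply gone. This favors concentrating the updates on one queue. We determine the load at which the second effect overtakes the first. Table~\ref{tab:summary} summarizes the thresholds.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Queues & Sources & Unique equilibrium & Exponentially many equilibria\\\hline
Identical, no buffer (Theorem~\ref{thm:nobuffer}) & any $n$ & $\theta+\lambda/K\ge\mu$ & $\theta+\lambda/K<\mu$ ($n$ large, $K\mid n$)\\\hline
Any speeds, common buffer and loss ratio (Corollary~\ref{cor}) & large $n$ & $\beta g_N(\rho)<1/2$ & $\beta g_N(\rho)>1/2$\\\hline
Any speeds and losses, no buffer (Corollary~\ref{cor}) & large $n$ & $q^*<1/2$ & $q^*>1/2$\\\hline
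\end{tabular}
\caption{Summary of the thresholds. The last column is for equal source rates and at least two queues in use. The last two rows assume \eqref{eq:scaling} and \eqref{eq:nondeg}.}
\label{tab:summary}
\end{table}

Our contributions are the following. First, for identical queues without buffer, we find the exact set of loads for which the equilibrium is unique whatever the number and the rates of the sources. Second, for heterogeneous queues with buffers and losses and a large finite number of sources with comparable rates, we show that the game is governed by one explicit quadratic form. If it is positive definite, the equilibrium is unique and is reached from any initial routing by best response with a small step. If it takes a negative value, the symmetric equilibrium of equal-rate sources is unstable. If all its coefficients are negative and the rates are equal or fill an interval, there are exponentially many equilibria. Third, we answer the convergence question of \cite{DA20}.

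Section~\ref{sec:model} defines the game. Section~\ref{sec:nobuffer} treats identical queues without buffer, Section~\ref{sec:general} treats the general system, and Section~\ref{sec:conclusion} concludes. The two longer proofs are in the appendices.

\section{AoI and the Routing Game}
\label{sec:model}

There are $n$ independent Poisson sources with rates $\lambda_i>0$ and $K\ge2$ queues. Let $\lambda=\sum_i\lambda_i$. Source $i$ sends each update independently to queue $j$ with probability $p_{ij}$. We describe its strategy by the flows $x_{ij}=\lambda_ip_{ij}$, and we write $x_i=(x_{ij})_j$ and $L_j=\sum_ix_{ij}$.

Queue $j$ is an $M/M/1/(N_j+1)^*$ queue. It holds at most $N_j+1$ packets and serves them in order of arrival. An arrival that finds it full replaces the last packet, which is the packet in service if $N_j=0$. The packet in service is delivered at rate $\mu_j>0$ and lost at rate $\theta_j\ge0$. As in \cite{Y18,JZW21,BPV21}, the monitor keeps the freshest update of each source. (In the equations of \cite{DA20}, it keeps the last one delivered.) We denote by $\Delta_i$ the stationary mean AoI of source $i$.

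Let $D_j(t)$ be the number of packets that arrive at the stationary queue $j$ during $(0,t]$ and are delivered by time $t$.

\begin{proposition}\label{prop:product}
The probability that the AoI of source $i$ exceeds $t$ is $\prod_jS_j(t;x_{ij},L_j)$, where $S_j(t;x,L)=\mathbb E[(1-x/L)^{D_j(t)}]$ and $S_j=1$ if $x=0$. Hence
\begin{equation}\label{eq:product}
\Delta_i=\int_0^\infty\prod_{j=1}^KS_j(t;x_{ij},L_j)\,dt .
\end{equation}
\end{proposition}

\begin{proof}
Up to a null event, the AoI at time $t$ exceeds $t$ if and only if no update of source $i$ generated in $(0,t]$ has been delivered. By Poisson splitting, the queues are independent. Each packet of queue $j$ belongs to source $i$ with probability $x_{ij}/L_j$, independently of the other packets and of the evolution of the queue.
\end{proof}

\begin{definition}
A best response of source $i$ is a strategy that minimizes $\Delta_i$ given the other strategies. A profile is a Nash equilibrium (NE) if every source plays a best response. A NE is \emph{regular} if, for every source $i$, the marginal benefit $-\partial\Delta_i/\partial x_{ij}$ is strictly smaller on the queues that it does not use than on those that it uses. A source \emph{splits} if it uses at least two queues. A profile is \emph{single-path} if no source splits.
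\end{definition}

Following \cite{DA20}, the sources adjust their routing by damped best response:
\begin{equation}\label{eq:iteration}
x_i(t+1)=(1-\alpha)x_i(t)+\alpha y_i(t),\qquad i=1,\dots,n,
\end{equation}
where $\alpha\in(0,1]$ and $y_i(t)$ is a best response to $x(t)$. We call a NE \emph{attracting} if it is locally asymptotically stable for \eqref{eq:iteration} for every $\alpha$, and \emph{unstable} if it is Lyapunov stable for no $\alpha$.

\section{Identical Queues Without Buffer}
\label{sec:nobuffer}

In this section, $N_j=0$, $\mu_j=\mu$ and $\theta_j=\theta$ for all $j$. No limit is taken.

\begin{theorem}\label{thm:nobuffer}
Consider $K$ identical queues without buffer.
\begin{itemize}
\item[(a)] If $\theta+\lambda/K\ge\mu$, then $p_{ij}=1/K$ is the unique NE, for every $n$ and all rates $\lambda_i$ with sum $\lambda$.
\item[(b)] Let $K$ divide $n$ and $\lambda_i=\lambda/n$. If
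\begin{equation}\label{eq:finite}
\frac{\mu\lambda}{n}<2\Big(\mu^2-\big(\theta+\tfrac{\lambda}{K}\big)^2\Big),
\end{equation}
then each of the $n!/((n/K)!)^K$ single-path profiles with $n/K$ sources per queue is an attracting NE.
\end{itemize}
\end{theorem}

When $\theta+\lambda/K<\mu$, condition \eqref{eq:finite} holds for all large $n$. Thus the threshold in (a) is exact.

\subsection{The Marginal Benefit of a Queue}

Fix a source with flow $x$ on a queue with total flow $L$. Let $b=\theta+L-x$ and $c=\mu+b+x$. Consider the chain that is in state $1$ when an update of this source generated after time $0$ is in service, and in state $0$ otherwise. It moves from $0$ to $1$ at rate $x$, moves back at rate $b$, and is killed at rate $\mu$ in state $1$. Its survival probability from state $0$ is $S(t;x,L)$, so
\begin{equation}\label{eq:ode}
S''+cS'+\mu xS=0,\qquad S(0)=1,\quad S'(0)=0 .
\end{equation}
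This equation is symmetric in $x$ and $\mu$. Therefore $S$ is also the survival probability of the \emph{dual chain}, which moves from $0$ to $1$ at rate $\mu$, moves back at rate $b$, and is killed at rate $x$ in state $1$. In other words, $S=\mathbb E[e^{-xO_t}]$, where $O_t$ is the time that the dual chain without killing spends in state $1$ during $[0,t]$. For fixed $b$ this is log-convex in $x$. By \eqref{eq:product}, $\Delta_i$ is convex in $x_i$.

Let $m(t;x,L)=-\partial_x\log S$, the derivative being taken with $b$ fixed. Then $0\le m\le t$ and
\begin{equation}\label{eq:marginal}
-\frac{\partial\Delta_i}{\partial x_{ij}}=\int_0^\infty m(t;x_{ij},L_j)\prod_kS(t;x_{ik},L_k)\,dt .
\end{equation}

\begin{lemma}\label{lem:mono}
Let $t>0$. (i) If $\theta+L\ge\mu$, then $m(t;x,L)$ is strictly decreasing in $x\in[0,L]$. (ii) For each $\sigma\in[0,1]$, $m(t;\sigma L,L)$ is strictly decreasing in $L\ge0$.
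\end{lemma}

\begin{proof}
(i) By \eqref{eq:ode}, the hazard rate $h=-S'/S$ solves $h'=\mu x-ch+h^2$ with $h(0)=0$. Fixing $L$ fixes $c$, and then $h(t)$ is strictly increasing in $x$. Let $w=\frac12-\partial_xh$, where the derivative is taken with $b$ fixed. Then $w(0)=\frac12$ and $w'=\frac c2-\mu-(c-2h)w$, so
\[
w(t)=\tfrac12e^{-\int_0^t(c-2h)}+\big(\tfrac c2-\mu\big)\int_0^te^{-\int_s^t(c-2h)}\,ds .
\]
Since $c\ge2\mu$, this is strictly increasing in $x$ for fixed $L$. It remains to note that $m=\int_0^t(\frac12-w)$.

(ii) In the dual chain started at $0$, let $f_0(s)$ and $f_1(s)$ be the probabilities of being alive in states $0$ and $1$ at time $s$. Let $S^0$ and $S^1$ be the survival probabilities from these states. We have
\[
S(t)=f_0(s)S^0(t-s)+f_1(s)S^1(t-s),\qquad -\partial_xS(t)=\int_0^tf_1(s)S^1(t-s)\,ds .
\]
With $o=f_1/f_0$ and $r=S^1/S^0>0$, it follows that
\[
m=\int_0^t\frac{o(s)\,r(t-s)}{1+o(s)\,r(t-s)}\,ds .
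\]
For $x=\sigma L$, the forward and backward equations give
\begin{align*}
o'&=\mu+(\mu-\theta-L)o-(\theta+(1-\sigma)L)o^2, & o(0)&=0,\\
r'&=(\theta+\mu r)(1-r)+L(1-\sigma-r), & r(0)&=1 .
\end{align*}
The second equation keeps $r$ in $[1-\sigma,1]$. By comparison of scalar differential equations, $r$ is nonincreasing in $L$, and $o(s)$ is strictly decreasing in $L$ for $s>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nobuffer}}

(a) Under uniform routing, each source has the same marginal benefit on all queues. By convexity, this profile is a NE.

Now take any NE. Let $j$ be a most loaded queue, so that $\theta+L_j\ge\mu$, and let $k$ be another queue. Put $\sigma_{ij}=x_{ij}/L_j$ and $\sigma_{ik}=x_{ik}/L_k$, with $\sigma_{ik}=\sigma_{ij}$ if $L_k=0$. Suppose that the two queues do not carry the same flows. Both families of shares sum to one. Hence some source $i$ has $\sigma_{ij}>0$ and $\sigma_{ij}\ge\sigma_{ik}$, with $\sigma_{ij}>\sigma_{ik}$ or $L_j>L_k$. Lemma~\ref{lem:mono} gives
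\[
m(t;\sigma_{ij}L_j,L_j)\le m(t;\sigma_{ik}L_j,L_j)\le m(t;\sigma_{ik}L_k,L_k),
\]
with one inequality strict for all $t>0$. By \eqref{eq:marginal}, source $i$ gains by moving some flow from $j$ to $k$, a contradiction. So all queues carry the same flows.

(b) Let $x=\lambda/n$, $c=\mu+\theta+\lambda/K$ and $y=\mu x$. By \eqref{eq:ode}, the Laplace transform of $S$ is $(z+c)/(z^2+cz+y)$. Hence
\[
\int_0^\infty S\,dt=\frac cy,\qquad \int_0^\infty tS\,dt=\frac{c^2}{y^2}-\frac1y,\qquad \int_0^\infty e^{-ct}S\,dt=\frac{2c}{2c^2+y}.
\]
Differentiating $c/y$ with $b$ fixed, the marginal benefit of a source on its own queue is $\mu c/y^2-1/y$. On any other queue, $m=\mathbb E[O_t]=\frac\mu c\big(t-\frac{1-e^{-ct}}c\big)$, and \eqref{eq:marginal} equals $\mu c/y^2-4\mu c/(y(2c^2+y))$. The first benefit exceeds the second by
\[
\frac{2c(2\mu-c)-y}{y(2c^2+y)},
\]
which is positive exactly under \eqref{eq:finite}. By convexity, staying on its queue is then the unique best response of the source. The strict inequality persists when the other strategies are slightly perturbed. Thus the best responses are locally constant, and the NE is attracting. \hfill$\square$

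\begin{remark}
Two sources and two queues suffice for non-uniqueness. Take $\mu=1$, $\theta=0$ and $\lambda_1=\lambda_2=3/4$. Uniform routing is a NE with AoI $55/21$ for each source. The two profiles in which each source has its own queue are NE with AoI $7/3$.
\end{remark}

\section{Equilibria of an Arbitrary Routing System}
\label{sec:general}

We now allow arbitrary buffers, speeds and losses. We use the scaling of the mean field analysis in \cite{DA20}, but we keep $n$ finite and allow unequal rates. Fix $K$, $N_j$, $\bar\mu_j>0$, $\bar\theta_j\ge0$ and $0<\lambda_-\le\bar\lambda\le\lambda_+$, and assume
\begin{equation}\label{eq:scaling}
\mu_j=n\bar\mu_j,\qquad\theta_j=n\bar\theta_j,\qquad\lambda_i\in[\lambda_-,\lambda_+],\qquad\lambda=n\bar\lambda .
\end{equation}
Let $\nu_j=\bar\mu_j+\bar\theta_j$, $\beta_j=\bar\mu_j/\nu_j$, $\ell_j=L_j/n$ and $\rho_j=\ell_j/\nu_j$. The fraction of the packets of queue $j$ that are delivered is
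\[
q_j(\ell_j)=\beta_j\,\frac{1+\rho_j+\dots+\rho_j^{N_j}}{1+\rho_j+\dots+\rho_j^{N_j+1}} .
\]
The function $a_j=-q_j'$ is positive on $(0,\infty)$. Hence $\Phi(\ell)=\sum_j\int_0^{\ell_j}q_j$ has a unique maximizer $\ell^*$ on $\{\ell\ge0:\sum_j\ell_j=\bar\lambda\}$, the Wardrop load. Let $J=\{j:\ell_j^*>0\}$. There is a number $q^*$ such that $q_j(\ell^*_j)=q^*$ for $j\in J$ and $\beta_j\le q^*$ for $j\notin J$. We assume that no queue is on the verge of being used:
\begin{equation}\label{eq:nondeg}
\beta_j<q^*\quad\text{for all }j\notin J .
\end{equation}
This holds automatically if the $\beta_j$ are equal, and in particular without losses, since then every queue belongs to $J$.

Define
\begin{equation}\label{eq:g}
g_N(\rho)=\frac{\sum_{k=0}^N(k+1)(N+1-k)\rho^k}{\big(\sum_{k=0}^{N+1}\rho^k\big)\big(\sum_{k=0}^N(N+1-k)\rho^k\big)},\qquad \eta_j(\ell_j)=\beta_jg_{N_j}(\rho_j).
\end{equation}
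On the space $Z$ of vectors of $\mathbb R^K$ that are supported on $J$ and sum to zero, define the quadratic form
\[
Q(z)=\sum_{j\in J}\chi_jz_j^2,\qquad \chi_j=a_j(\ell_j^*)\big(1-2\eta_j(\ell_j^*)\big).
\]
The following theorem is our main result. Its proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:scaling} and \eqref{eq:nondeg}. There are positive constants $c$, $C$ and $n_0$, depending only on the fixed parameters, such that the following holds for $n\ge n_0$.
\begin{itemize}
\item[(a)] If $Q$ is positive definite on $Z$, there is a unique NE $x^*$. For $\alpha\le c/n$, every initial profile and every selection of best responses, \eqref{eq:iteration} satisfies $\|x(t)-x^*\|\le Cn\,e^{-c\alpha t}$ in the Euclidean norm.
\item[(b)] If the rates are equal, there is exactly one symmetric NE, and its routing probabilities are $\ell_j^*/\bar\lambda+O(1/n)$. It is unstable if $Q(z)<0$ for some $z\in Z$.
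\item[(c)] Suppose that $|J|\ge2$ and $\chi_j<0$ for all $j\in J$. Then every regular NE in which at least $|J|$ sources split is unstable. If the rates are equal, there are at least $2^{cn}$ NE.
\item[(d)] Suppose that $|J|\ge2$ and $\chi_j<0$ for all $j\in J$. Consider a sequence of rate vectors whose empirical distributions converge weakly to an atomless law with support $[\lambda_-,\lambda_+]$. Then, for some $c'>0$ and all sufficiently large $n$ in this sequence, there are at least $2^{c'n}$ attracting single-path NE.
\end{itemize}
\end{theorem}

\subsection{The Critical Load}

\begin{lemma}\label{lem:g}
The function $g_N$ decreases strictly from $1$ to $0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Write the denominator in \eqref{eq:g} as $\sum_{k=0}^{2N+1}d_k\rho^k$. All $d_k$ are positive, and $d_k=(k+1)(N+1-k/2)$ for $k\le N$. The numerator is $\sum_kr_kd_k\rho^k$, where $r_k=(N+1-k)/(N+1-k/2)$ for $k\le N$ and $r_k=0$ otherwise. The sequence $r_k$ is nonincreasing from $1$ to $0$. This gives the limits, and $g_N'(\rho)$ has the sign of $\sum_{k<l}(l-k)d_kd_l(r_l-r_k)\rho^{k+l-1}<0$.
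\end{proof}

In two broad families of systems, all the queues in use change sign together.

\begin{corollary}\label{cor}
Assume \eqref{eq:scaling} and \eqref{eq:nondeg}.
\begin{itemize}
\item[(i)] Let $N_j=N$ and $\beta_j=\beta$ for all $j$, with arbitrary speeds, and let $\rho=\lambda/\sum_j(\mu_j+\theta_j)$. If $\beta>1/2$, let $\rho_c$ be the unique solution of $\beta g_N(\rho_c)=1/2$. Then Theorem~\ref{thm:main}(a) applies for $\rho>\rho_c$, and the sign conditions in (b), (c) and (d) hold for $\rho<\rho_c$. If $\beta\le1/2$, part (a) applies at every load.
\item[(ii)] Let $N_j=0$ for all $j$, with arbitrary speeds and loss rates, and let $|J|\ge2$. Then part (a) applies if $q^*<1/2$, and the sign conditions in (b), (c) and (d) hold if $q^*>1/2$.
\end{itemize}
\end{corollary}

\begin{proof}
In (i), $\ell_j^*=\rho\nu_j$ for every $j$, so $\eta_j(\ell_j^*)=\beta g_N(\rho)$ and Lemma~\ref{lem:g} applies. In (ii), $g_0(\rho)=1/(1+\rho)$, so $\eta_j=q_j$ and $\eta_j(\ell^*_j)=q^*$ on $J$.
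\end{proof}

Without losses, $\rho_c=1$ for $M/M/1/1$ queues, $\rho_c\approx0.861$ for $M/M/1/2^*$ queues and $\rho_c\approx0.843$ for $M/M/1/3^*$ queues. Thus the phase with many equilibria includes moderate loads and is not a light traffic effect.

\subsection{Expansion of the Average AoI}

Theorem~\ref{thm:main} rests on the following expansion, which is proved in Appendix~\ref{app:expansion}. We write $\eps=1/n$ and $q(\ell)=(q_j(\ell_j))_j$.

\begin{proposition}\label{prop:expansion}
Under \eqref{eq:scaling}, for all large $n$ and every profile,
\begin{equation}\label{eq:expansion}
\frac1{\Delta_i}=q(\ell)\cdot x_i+\eps W(x_i,\ell,\eps).
\end{equation}
The function $W$ does not depend on $i$ or $n$. It is smooth on a neighborhood of $\{x\ge0:\lambda_-\le\sum_jx_j\le\lambda_+\}\times[0,\bar\lambda]^K\times\{0\}$. For some smooth $\phi(\ell)=(\phi_j(\ell_j))_j$,
\begin{equation}\label{eq:W}
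W(x,\ell,0)=\sum_ja_j(\ell_j)\eta_j(\ell_j)x_j^2-\big(q(\ell)\cdot x\big)\big(\phi(\ell)\cdot x\big).
\end{equation}
\end{proposition}

The first term of \eqref{eq:expansion} fixes the aggregate behavior. Appendix~\ref{app:main} shows that $\ell\to\ell^*$ uniformly over all NE and that only queues in $J$ are used, so $\lambda_i\Delta_i\to1/q^*$. At $\ell^*$, this term leaves a source indifferent among the queues in $J$. The routing of each individual source is therefore decided by $W$, which a mean field limit discards. In this scaling the transition concerns the routing and its stability, and it does not affect the leading order of the AoI.

\begin{remark}\label{rem:cov}
Let $T(\ell)$ and $V(\ell)$ be the asymptotic mean and variance per unit time of the number of deliveries of a queue with rates $\ell,\bar\mu,\bar\theta$. Appendix~\ref{app:expansion} shows that $a\eta=(T-V)/(2\ell^2)$, and that the covariance rate of arrivals and deliveries is $\ell T'$. Since $a=(T-\ell T')/\ell^2$, we obtain at $\ell=\ell_j^*$
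\[
\ell^2\chi_j=V-\ell T'=-\lim_{t\to\infty}\frac1t\operatorname{Cov}\big(\text{packets delivered by }t,\ \text{packets displaced or lost by }t\big).
\]
So a negative correlation in every queue in use gives uniqueness, and a positive correlation in every such queue gives the situation of Theorem~\ref{thm:main}(c) and (d).
\end{remark}

\subsection{Comparison with \cite{DA20}}

When the cost is the bound of \cite{DA20}, the best response is
\[
\mathcal B_{ij}(p)=\frac{\omega_{ij}(p)}{\sum_k\omega_{ik}(p)},\qquad\omega_{ij}(p)=\Big(\mu_j+\sum_{l\ne i}\lambda_lp_{lj}\Big)^{1/2}.
\]
The next result answers the question left open there. It uses a ratio argument that is standard in nonlinear Perron--Frobenius theory.

\begin{proposition}
For all $n$, $K$ and positive rates, $\mathcal B$ has a unique fixed point. For every $\alpha\in(0,1]$, the iteration $p(t+1)=(1-\alpha)p(t)+\alpha\mathcal B(p(t))$ converges to it geometrically from every initial routing.
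\end{proposition}

\begin{proof}
Brouwer's theorem gives a fixed point $p^*$, and its entries are positive. For positive $p$, let $R(p)=\max_{i,j}\max\{p_{ij}/p^*_{ij},\,p^*_{ij}/p_{ij}\}$, which is a convex function of $p$. Let $\kappa=\lambda/(\lambda+\min_j\mu_j)<1$ and $R'=1-\kappa+\kappa R(p)$.

The ratio $\omega_{ij}(p)^2/\omega_{ij}(p^*)^2$ is a weighted mean of the ratios $p_{lj}/p^*_{lj}$ and of $1$, the latter with weight at least $1-\kappa$. It is therefore at most $R'$ and at least $1-\kappa+\kappa/R(p)\ge1/R'$. Taking square roots and normalizing gives $R(\mathcal B(p))\le R'$. The iterates are positive for $t\ge1$, and convexity yields
\[
R(p(t+1))-1\le\big(1-\alpha(1-\kappa)\big)\big(R(p(t))-1\big).
\]
This proves convergence, and hence uniqueness.
\end{proof}

The game built on the bound thus has a unique, globally attracting NE at every load. In particular, it cannot detect the transition of the exact game.

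\section{Conclusion}
\label{sec:conclusion}

We showed that selfish routing for the exact average AoI over parallel queues has two phases. For identical queues without buffer, we located the threshold for uniqueness exactly. For heterogeneous queues with buffers and losses and many sources of comparable rates, we gave an explicit condition for uniqueness and global convergence. When the condition fails strictly in every queue in use, we proved instability and, for rates that are equal or fill an interval, exponential multiplicity. We have not settled the case of heterogeneous queues with few sources, the boundary case where $Q$ is singular and positive semidefinite, or the number of NE when $Q$ is indefinite. It also remains open whether \eqref{eq:iteration} converges from every initial routing below the critical load.

\appendices

\section{Proof of Proposition~\ref{prop:expansion}}
\label{app:expansion}

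In the first two steps we consider one queue with rates $\bar\mu,\bar\theta$ and total flow $\ell\in[0,\bar\lambda]$, and we drop its index. Let $\bar S(t;x,\ell)$ be the function of Proposition~\ref{prop:product} for this queue.

\subsection{A Source with a Small Flow}

Mark the updates of the source that arrive after time $0$. The content of the queue is a binary word of length at most $N+1$. Kill this finite Markov chain when a marked packet is delivered. Then $\bar S=\pi(\ell)e^{tG(x,\ell)}\mathbf 1$, where the subgenerator $G$ is affine in $(x,\ell)$ and $\pi(\ell)$ is the stationary law on the unmarked words.

When $x=0$, the words containing a mark are transient, and the unmarked words form a closed set with one recurrent class. Hence $0$ is an algebraically simple eigenvalue of $G(0,\ell)$, and all other eigenvalues have negative real part. We apply analytic perturbation of a simple eigenvalue \cite[Ch.~II]{Kato} and compactness. On a complex neighborhood of $\{0\}\times[0,\bar\lambda]$, we get $\bar S=e^{-t\zeta}(w+\tilde w(t))$, where $\zeta$, $w$ and $\tilde w(t)$ are analytic in $(x,\ell)$ and $|\tilde w(t)|\le Ce^{-\delta t}$ for some $\delta>0$.

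At $x=0$ we have $\bar S\equiv1$ and $\zeta=0$, so $w=1$ and $\tilde w=0$. We can therefore write
\begin{equation}\label{eq:spectral}
\bar S(t;x,\ell)=e^{-tx\psi(x,\ell)}\big(1+x\varphi(x,\ell)+x\,r(t;x,\ell)\big)
\end{equation}
with $\psi,\varphi,r$ analytic in $(x,\ell)$. By Cauchy's estimates, on a smaller neighborhood $r$ and each of its derivatives in $(x,\ell)$ are $O(e^{-\delta t})$ uniformly.

For $\ell>0$, Proposition~\ref{prop:product} gives, for fixed $t$,
\[
\log\bar S=-\frac x\ell\,\mathbb ED(t)+\frac{x^2}{2\ell^2}\big(\operatorname{Var}D(t)-\mathbb ED(t)\big)+O(x^3).
\]
The variable $D(t)$ differs by at most $N+1$ from the total number of deliveries in $(0,t]$. Compare the Taylor coefficients in $x$ with those of \eqref{eq:spectral}, divide by $t$ and let $t\to\infty$. With $T$ and $V$ as in Remark~\ref{rem:cov}, we obtain
\begin{equation}\label{eq:psi}
\psi(0,\ell)=\frac T\ell=q(\ell),\qquad\partial_x\psi(0,\ell)=\frac{T-V}{2\ell^2}.
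\end{equation}

\subsection{The Variance Rate}

The output variance rate of a finite birth--death queue is due to Nazarathy and Weiss \cite{NW08}. We derive the form that we need. Let $[k]=1+\rho+\dots+\rho^{k-1}$ and $[0]=0$, and measure time in units of $1/\nu$. The queue length $Y(t)$ has stationary law $\pi_k=\rho^k/[N+2]$. Let $X(t)$ count the exits from service, whether by delivery or by loss. Their rate is $T_0=\sum_{k\ge1}\pi_k=\rho[N+1]/[N+2]$. Put
\[
\gamma_k=\frac{[N+2-k]}{[N+2]},\qquad\text{so that}\qquad1-\gamma_k=\frac{\rho^{N+2-k}[k]}{[N+2]} .
\]
We have $\gamma_0=1$, $\gamma_{N+2}=0$, and $\rho\gamma_{k+1}+1-\gamma_k=T_0$ for $0\le k\le N+1$. Hence $X(t)+\sum_{k=1}^{Y(t)}\gamma_k-T_0t$ is a martingale. For $1\le k\le N+1$, it has jumps of sizes $\gamma_k$ and $1-\gamma_k$, each at stationary rate $\pi_k$. The variance rate of $X$ is thus $V_0=\sum_{k\ge1}\pi_k(\gamma_k^2+(1-\gamma_k)^2)$, and
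\[
T_0-V_0=\frac{2\rho^{N+2}}{[N+2]^3}\sum_{k=1}^{N+1}[k][N+2-k]=\frac{2\rho^{N+2}}{[N+2]^3}\sum_{k=0}^N(k+1)(N+1-k)\rho^k .
\]
Each exit is a delivery independently with probability $\beta$, so $T=\beta\nu T_0$ and $T-V=\beta^2\nu(T_0-V_0)$. Differentiating $q$ gives
\begin{equation}\label{eq:a}
a(\ell)=\frac{\beta\rho^N}{\nu[N+2]^2}\sum_{k=0}^N(N+1-k)\rho^k .
\end{equation}
By \eqref{eq:g} and \eqref{eq:psi}, we conclude that $\psi(0,\ell)=q(\ell)$ and $\partial_x\psi(0,\ell)=a(\ell)\eta(\ell)$. Both identities extend to $\ell=0$ by continuity.

The same martingale shows that the covariance rate of exits and arrivals is $\sum_{k\ge1}\pi_k\gamma_k=T_0-\rho^{N+2}\sum_{k=1}^{N+1}[k]/[N+2]^2$. By \eqref{eq:a}, this equals $\rho\,dT_0/d\rho$. After thinning, this is the identity used in Remark~\ref{rem:cov}.

\subsection{The Parallel System}

Rescaling time in \eqref{eq:product} gives $\Delta_i=\eps\int_0^\infty\prod_j\bar S_j(\tau;\eps x_{ij},\ell_j)\,d\tau$. Insert \eqref{eq:spectral} and expand the product. Every term containing some $r_j$ carries a factor $\eps$, and it decays exponentially in $\tau$, uniformly and together with each of its derivatives in the parameters. Therefore
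\[
\Delta_i=\frac{\prod_j\big(1+\eps x_{ij}\varphi_j(\eps x_{ij},\ell_j)\big)}{\sum_jx_{ij}\psi_j(\eps x_{ij},\ell_j)}+\eps^2\tilde R(x_i,\ell,\eps)
\]
with $\tilde R$ smooth. The denominator is bounded away from zero because $\lambda_i\ge\lambda_-$ and $q_j>0$. Taking the reciprocal and expanding in $\eps$ gives \eqref{eq:expansion} and \eqref{eq:W}, with $\phi_j(\ell_j)=\varphi_j(0,\ell_j)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Throughout, $n$ is large. The positive constants $c$ and $C$ may change from line to line. They and the constants in $O(\cdot)$ do not depend on $n$, $\alpha$, the rates or the profile. We write $|\cdot|$ for the Euclidean norm on $\mathbb R^K$, $e_j$ for the unit vectors, and $\|d\|^2=\sum_i|d_i|^2$.

Let $b_i=\sum_{l\ne i}x_l$. Source $i$ maximizes $u(x_i,b_i)=n/\Delta_i$, where
\[
u(x,b)=n\,q(\ell)\cdot x+W(x,\ell,\eps),\qquad\ell=\eps(x+b).
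\]
Define the symmetric matrices $A(\ell)=\diag(a_j(\ell_j))$ and $\Gamma(\ell)=\diag\big(a_j(1-2\eta_j)\big)+q\phi^T+\phi q^T$, all functions being evaluated at $\ell$. By Proposition~\ref{prop:expansion},
\begin{gather}
\nabla_xu=M(x,\ell):=n\,q(\ell)-\Gamma(\ell)x+\eps R(x,\ell,\eps),\label{eq:M}\\
\nabla^2_{xx}u=-A-\Gamma+O(\eps),\qquad\nabla^2_{xb}u=-A+O(\eps),\qquad\nabla^2_{bb}u=O(\eps),\label{eq:hess}
\end{gather}
with $R$ smooth. Since $q(\ell^*)\cdot z=0$ on $Z$, we have
\begin{equation}\label{eq:form}
z^T\Gamma(\ell^*)z'=\sum_{j\in J}\chi_jz_jz_j'\qquad\text{for }z,z'\in Z .
\end{equation}

\subsection{The Loads Approach the Wardrop Load}

Consider any profile with load $\ell$, and any best responses $y_i$ to it. A unilateral deviation changes $\ell$ by $O(\eps)$. Hence \eqref{eq:expansion} gives $q(\ell)\cdot y_i\ge\lambda_i\max_jq_j(\ell_j)-C\eps$. Let $\bar y=\eps\sum_iy_i$ and $\Psi(\ell)=\Phi(\ell^*)-\Phi(\ell)$. By concavity of $\Phi$,
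\[
q(\ell)\cdot(\bar y-\ell)\ge q(\ell)\cdot(\ell^*-\ell)-C\eps\ge\Psi(\ell)-C\eps .
\]
At a NE we may take $\bar y=\ell$, so $\Psi(\ell)\le C\eps$. Thus the loads of all NE tend to $\ell^*$ uniformly as $n\to\infty$.

Along \eqref{eq:iteration}, the next load is $\ell^+=\ell+\alpha(\bar y-\ell)$, so $\Psi(\ell^+)\le(1-\alpha)\Psi(\ell)+C\alpha\eps+C\alpha^2$. For $\alpha\le\eps$ this yields
\begin{equation}\label{eq:entry}
\Psi(\ell(t))\le Ce^{-\alpha t}+C\eps .
\end{equation}

For $j\in J$, Lemma~\ref{lem:g} gives $a_j(\ell_j^*)+\chi_j=2a_j(\ell_j^*)(1-\eta_j(\ell_j^*))>0$. Using also \eqref{eq:nondeg} and \eqref{eq:form}, we fix a ball $\mathcal N$ around $\ell^*$, independent of $n$, such that the following hold for all feasible loads in the ball of twice its radius:
\begin{itemize}
\item[(N1)] $M_k\le M_j-cn$ for $k\notin J$ and $j\in J$;
\item[(N2)] $a_j\ge c$ for $j\in J$, and $z^T(A+\Gamma)z\ge c|z|^2$ on $Z$;
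\item[(N3)] if $Q$ is positive definite, $z^T\Gamma z\ge c|z|^2$ on $Z$.
\end{itemize}
Consider a profile with load in $\mathcal N$. By (N1), every best response is supported on $J$. By (N2) and \eqref{eq:hess}, $u(\cdot,b_i)$ is strongly concave on the strategies supported on $J$. So the best response is unique and is characterized by the first order condition: it uses only queues on which $M_j$ is maximal. Since $\nabla^2_{xb}u$ is bounded, it is also $C$-Lipschitz in $b_i$. All NE have load in $\mathcal N$.

\subsection{Proof of (a)}

\emph{Uniqueness.} We use a monotonicity argument in the manner of \cite{Rosen65}. Let $x$ and $x'$ be NE with loads $\ell$ and $\ell'$. Put $d_i=x_i-x_i'\in Z$ and $s=\sum_id_i=n(\ell-\ell')$. The first order conditions, \eqref{eq:M}, (N2) and (N3) give
\[
0\le\sum_id_i\cdot\big(M(x_i,\ell)-M(x_i',\ell')\big)\le-c|s|^2-c\|d\|^2+C\eps|s|\sum_i|d_i| .
\]
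The last term is at most $C\sqrt\eps\,|s|\,\|d\|$. For large $n$ this forces $d=0$.

\emph{Convergence.} By \eqref{eq:entry}, the load stays in $\mathcal N$ from some time $t_0\le C/\alpha$ on. From then on we use the total gain from deviating as a Lyapunov function, as is done for zero-sum games in \cite{HS06}:
\[
\mathcal E=\sum_i\mathcal E_i,\qquad\mathcal E_i=u(y_i,b_i)-u(x_i,b_i).
\]
Put $v_i=y_i-x_i$, $s=\sum_iv_i$ and $r_i=\nabla_xu(y_i,b_i)\cdot v_i$, and let $m_i=\sum_{k\notin J}x_{ik}$. Below, $A$ and $\Gamma$ are evaluated at the current load.

The first order condition at $y_i$ and (N1) give $r_i\ge cn\,m_i$. Hence
\begin{equation}\label{eq:off}
m_i^2\le C\eps r_i,\qquad\Big(\sum_im_i\Big)^2\le n\bar\lambda\sum_im_i\le C\sum_ir_i .
\end{equation}
The vector $v_i$ is within distance $Cm_i$ of $Z$. So (N2), (N3) and \eqref{eq:off} give
\begin{equation}\label{eq:coercive}
v_i^T\Gamma v_i\ge c|v_i|^2-C\eps r_i,\qquad|s|^2\le C\Big(s^TAs+\sum_ir_i\Big).
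\end{equation}
By Taylor's formula at $y_i$, $\mathcal E_i=r_i+\frac12v_i^T(A+\Gamma+O(\eps))v_i$. Since $A$ is positive semidefinite, it follows that
\begin{equation}\label{eq:sandwich}
c\|v\|^2\le\mathcal E\le\sum_ir_i+C\|v\|^2 .
\end{equation}

In one step, $x_i$ moves by $\alpha v_i$ and $b_i$ moves by $\alpha(s-v_i)$. By the envelope theorem, $b\mapsto\max_yu(y,b)$ has gradient $\nabla_bu(y_i,b_i)$ at $b_i$. This gradient is $C$-Lipschitz along the step, because the best response is. The change of $\mathcal E_i$ is therefore
\[
\alpha\Big[\big(\nabla_bu(y_i,b_i)-\nabla_bu(x_i,b_i)\big)\cdot(s-v_i)-\nabla_xu(x_i,b_i)\cdot v_i\Big]+O\big(\alpha^2(|v_i|^2+|s|^2)\big).
\]
By \eqref{eq:hess}, the bracket equals
\[
-v_i^TA(s-v_i)-r_i-v_i^T(A+\Gamma)v_i=-r_i-v_i^TAs-v_i^T\Gamma v_i,
\]
up to an error $O(\eps|v_i||s|+\eps|v_i|^2)$. These errors sum to $O(\sqrt\eps\,|s|\|v\|+\eps\|v\|^2)$. Summing over $i$ and using \eqref{eq:coercive}, we get
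\[
\mathcal E^+-\mathcal E\le-c\alpha\Big(\sum_ir_i+|s|^2+\|v\|^2\Big)+C\alpha^2\big(\|v\|^2+n|s|^2\big).
\]
If $n\alpha$ is below a small constant, the last term is absorbed, and \eqref{eq:sandwich} gives $\mathcal E^+\le(1-c\alpha)\mathcal E$.

Since $\mathcal E\le Cn^2$ at time $t_0$, we obtain $\|v(t)\|\le Cne^{-c\alpha t}$ for $t\ge t_0$. The increments $\alpha v(t)$ are summable. By continuity of the best responses, the limit $x^*$ is a NE, and $\|x(t)-x^*\|\le Cne^{-c\alpha t}$. For $t<t_0$ the same bound holds because $\alpha t\le C$ and $\|x(t)-x^*\|\le C\sqrt n$.

\subsection{The Equilibria in (b) and (c)}

Let all rates equal $\bar\lambda$, and relabel the queues so that $1\in J$. Let a fraction $\sigma\le\sigma_0:=\ell_1^*/(2\bar\lambda)$ of the sources play $\bar\lambda e_1$. Let the others play
\[
z=\frac{\ell-\sigma\bar\lambda e_1}{1-\sigma},
\]
where $\ell\in\ell^*+Z$ is the resulting load. We require that $\eps M_j(z,\ell)$ be the same for all $j\in J$. By \eqref{eq:M}, these equations are smooth in $(\ell,\eps,\sigma)$. At $\eps=0$ they say that $q_j(\ell_j)$ is constant on $J$. Their solution is then $\ell^*$, and it is nondegenerate because $a_j(\ell_j^*)>0$. The implicit function theorem gives, uniformly in $\sigma\in[0,\sigma_0]$, a unique solution near $\ell^*$, and it satisfies $\ell=\ell^*+O(\eps)$. For this solution $z_j\ge c$ on $J$, and $z$ is a best response.

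For $\sigma=0$ we obtain a symmetric NE, which is regular by (N1). Any symmetric NE has load close to $\ell^*$, so it uses exactly the queues in $J$ and solves the same equations. It is therefore unique.

Now let $|J|\ge2$ and $\chi_j<0$ on $J$. For $k\in J\setminus\{1\}$, equations \eqref{eq:M} and \eqref{eq:form} and the equality $M_1(z,\ell)=M_k(z,\ell)$ give
\[
M_1(\bar\lambda e_1,\ell)-M_k(\bar\lambda e_1,\ell)=-\chi_1(\bar\lambda-z_1)-\chi_kz_k+O(\eps)>0 .
\]
So $\bar\lambda e_1$ is a best response for the sources that play it, and the profile is a NE. These sources may form any subset of the first $\lfloor\sigma_0n\rfloor$ sources. This gives $2^{\lfloor\sigma_0n\rfloor}$ distinct NE.

\subsection{Instability in (b) and (c)}

Let $x$ be a regular NE with load $\ell$. Let $Z_i\subseteq Z$ consist of the zero-sum vectors supported on the queues used by source $i$. Let $P_i$ be the orthogonal projection onto $Z_i$, and let $\mathcal Z=\bigoplus_iZ_i$. For $d\in\mathcal Z$ we write $s=\sum_id_i$.

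In both cases of the theorem, there is a nonzero $d\in\mathcal Z$ with
\begin{equation}\label{eq:cycle}
s=0,\qquad\sum_id_i^T\Gamma(\ell)d_i\le-c\|d\|^2 .
\end{equation}
In (b), take $d_1=-d_2$ equal to a fixed vector on which $Q$ is negative, and the other $d_i$ equal to zero. In (c), choose for each splitting source two queues that it uses. These pairs form a multigraph on $J$ with at least $|J|$ edges, which contains a cycle. Orient the cycle, set $d_i=e_j-e_k$ if the edge of source $i$ goes from $k$ to $j$ on it, and set $d_i=0$ otherwise. In both cases \eqref{eq:cycle} follows from \eqref{eq:form} and $\ell\to\ell^*$.

By regularity and strong concavity, the best responses are smooth near $x$ and keep their supports. Hence $x+\mathcal Z$ is locally invariant under \eqref{eq:iteration}. Differentiating the first order conditions, the Jacobian of the iteration on $\mathcal Z$ is $I-\alpha H^{-1}\mathcal J$, where
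\[
(Hd)_i=-P_i\nabla_{xx}^2u\,d_i,\qquad(\mathcal Jd)_i=(Hd)_i-P_i\nabla^2_{xb}u\,(s-d_i).
\]
Define symmetric operators on $\mathcal Z$ by
\[
(H_0d)_i=P_i(A+\Gamma)d_i,\qquad(\Sigma d)_i=P_i(\Gamma d_i+As).
\]
By (N2) and \eqref{eq:hess}, the symmetric operators $H$ and $H_0$ have spectrum in $[c,C]$, and
\begin{equation}\label{eq:error}
\|H-H_0\|\le C\eps,\qquad\|(\mathcal J-\Sigma)d\|\le C\sqrt\eps\,(\|d\|+|s|).
\end{equation}
By \eqref{eq:cycle}, $\Lambda=H_0^{-1/2}\Sigma H_0^{-1/2}$ has an eigenvalue at most $-c_0$, with $c_0>0$ independent of $n$. We must transfer this to $H^{-1}\mathcal J$, although $\mathcal J$ is not symmetric and its dimension may grow with $n$.

Without the term $As$, the operator $\Lambda$ would be block diagonal, with each block determined by the support of a strategy. It would thus have at most $K2^K$ distinct eigenvalues. The term $As$ has rank at most $K$, so $\Lambda$ has at most $K$ eigenvalues in any open interval free of these values. Consequently there is $\tau\in(0,c_0)$ such that $-\tau$ is at distance at least $c$ from the spectrum of $\Lambda$.

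The operator $\Sigma_\tau=\Sigma+\tau H_0$ then has a negative eigenvalue and satisfies $\|\Sigma_\tau d\|\ge c\|d\|$. Moreover, by (N2),
\[
|s|^2\le Cs^TAs\le C\big(|d^T\Sigma_\tau d|+\|d\|^2\big)\le C\|\Sigma_\tau d\|^2 .
\]
Let $U=H^{-1}\mathcal J+\tau I$. By \eqref{eq:error}, $U=H^{-1}(\Sigma_\tau+E)$ with $\|Ed\|\le C\sqrt\eps\,\|\Sigma_\tau d\|$. Hence, for large $n$ and $d\ne0$,
\[
d^T\Sigma_\tau Ud=(\Sigma_\tau d)^TH^{-1}(\Sigma_\tau d+Ed)>0 .
\]
The inertia theorem \cite{OS62} states that if $X$ is symmetric and $XU+U^TX$ is positive definite, then $U$ has as many eigenvalues with negative real part as $X$ has negative eigenvalues. Taking $X=\Sigma_\tau$, we find an eigenvalue of $H^{-1}\mathcal J$ with real part below $-\tau$. For every $\alpha>0$, the Jacobian $I-\alpha H^{-1}\mathcal J$ then has an eigenvalue of modulus larger than one. So $x$ is unstable.

\subsection{Proof of (d)}

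Here constants may depend on the sequence of rate vectors. Let $F$ be the limit law, whose mean is $\bar\lambda$. Put $w_j=q^*\phi_j(\ell_j^*)+\chi_j/2$, and label the queues so that $J=\{1,\dots,K'\}$ and $w_1\ge\dots\ge w_{K'}$.

Consider a single-path profile supported on $J$ with $\sum_ix_i=n\ell^*+\xi$, where $\xi\in Z$ is bounded. Let $f_j^\xi(r)=a_j(\ell_j^*)\xi_j+w_jr$. For a source of rate $r$ on queue $j$ and for $k\in J\setminus\{j\}$, \eqref{eq:M} gives
\begin{equation}\label{eq:margin}
M_j-M_k=f_k^\xi(r)-f_j^\xi(r)-\frac{\chi_j+\chi_k}2\,r+O(\eps).
\end{equation}
The term $-(\chi_j+\chi_k)r/2$ is at least a positive constant. It therefore suffices to place each source on a queue that nearly minimizes $f_j^\xi(r)$.

Choose $\lambda_-=t_0<t_1<\dots<t_{K'}=\lambda_+$ with $\int_{t_{j-1}}^{t_j}r\,dF(r)=\ell_j^*$. Choose $\xi^\circ\in Z$ with $f_j^{\xi^\circ}(t_j)=f_{j+1}^{\xi^\circ}(t_j)$ for $1\le j<K'$. These equations determine the numbers $a_j(\ell_j^*)\xi_j^\circ$ up to a common additive constant, which is fixed by $\sum_j\xi_j^\circ=0$. We have $f_j^{\xi^\circ}(r)-f_{j+1}^{\xi^\circ}(r)=(w_j-w_{j+1})(r-t_j)$, so $f_j^{\xi^\circ}$ is the smallest of these functions on $[t_{j-1},t_j]$.

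Fix a small $\delta>0$. For large $n$, all the differences \eqref{eq:margin} are positive if
\begin{itemize}
\item[(S1)] every source on queue $j$ has its rate in $[t_{j-1}-\delta,t_j+\delta]$;
\item[(S2)] for $1\le j<K'$, the total flow on queues $1,\dots,j$ is within $2\delta$ of $\sum_{k\le j}(n\ell_k^*+\xi_k^\circ)$.
\end{itemize}
Together with (N1), this makes the profile a regular NE. The strict inequalities persist nearby, so the best responses are locally constant and the NE is attracting.

It remains to count such profiles. For small $\delta$, the windows $I_j=[t_j-\delta,t_j+\delta]$, $1\le j<K'$, are disjoint and lie inside $(\lambda_-,\lambda_+)$. Send a source whose rate is in no window to the queue $j$ for which $[t_{j-1},t_j]$ contains that rate. Among the sources with rate in $I_j$, send a subset to queue $j$ and the others to queue $j+1$. Then (S1) holds. Condition (S2) asks, separately for each $j$, that the total rate of this subset be within $2\delta$ of a number
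\[
\tau_j=n\int_{t_j-\delta}^{t_j}r\,dF(r)+o(n).
\]
Let $\bar r_j$ be the mean of $F$ conditioned on $I_j$, and consider subsets of size $h=\lfloor\tau_j/\bar r_j\rfloor$. Both halves of $I_j$ have positive mass, so $h/n$ tends to a limit in $(0,F(I_j))$. Since $F$ is atomless, there is $c_1>0$ such that the $h$ smallest rates in $I_j$ sum to at most $\tau_j-c_1n$, and the $h$ largest sum to at least $\tau_j+c_1n$.

Now fix $\lfloor c_2n\rfloor$ sources with rates in $I_j$, where $c_2>0$ is small, and prescribe arbitrarily which of them belong to the subset. Each of the two extreme subsets can be made to comply by at most $c_2n$ exchanges with unprescribed sources. An exchange alters the sum by at most $2\delta$, so the two sums remain on opposite sides of $\tau_j$. Pass from one subset to the other by single exchanges of unprescribed sources. Some subset along the way has its sum within $2\delta$ of $\tau_j$. Different prescriptions give different profiles, so there are at least $2^{\lfloor c_2n\rfloor}$ attracting single-path NE. \hfill$\square$

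\end{document}
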